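\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rk}[thm]{Remark}
\newtheorem{conj}[thm]{Conjecture}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poisson}{Poisson}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toninfty}{\;\xrightarrow[n\to\infty]{}\;}

\begin{document}
\title[A planar local limit for the Watts--Strogatz random graph]{A two-dimensional local limit for the adjacency matrix of the sparsely rewired Watts--Strogatz random graph}
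\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Watts--Strogatz random graph is obtained from the ring lattice of degree $K$ on $n$ vertices by rewiring each edge with probability $p$. When $K\to\infty$, it has no local limit as a graph. We show that if $K\to\infty$, $K/n\to0$ and $pK\to C\in[0,\infty)$, its unnormalized adjacency matrix nevertheless has a local limit. The limit is a self-adjoint operator on a random tree of copies of $\Z^2$: the ring is seen as a plane. This proves a conjecture of Meunier and O'Rourke on the limiting eigenvalue distribution. The limiting law has Cauchy tails and no atoms. For general $K<n$ with $pK\to C$, convergence to this law holds if and only if every fixed positive multiple of $K$ drifts away from $n\Z$. We also prove that, under this condition and for every $C$ and $\eps>0$, there is $r>1$ such that all but a fraction $\eps$ of the unit eigenvectors have diverging $\ell^r$ norm.
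\end{abstract}

\maketitle

\section{Introduction and main results}

Many real networks contain a large number of triangles and yet have short distances. Watts and Strogatz \cite{WS} reproduced both features by perturbing a lattice. One places $n$ vertices on a circle, joins each of them to its $K$ closest vertices, and then moves one end of each edge to a random location with probability $p$. We recall the construction in Definition~\ref{def:ws}.

The spectrum of this graph was first explored numerically; see, for example, Farkas, Der\'enyi, Barab\'asi and Vicsek \cite{FDBV}. For fixed $K$ and $p$, Nakkirt \cite{Nak} computes three limiting moments. In the same regime, Alimohammadi, I\c{s}\i k and Saberi \cite{AIS} identify the local limit of a close variant of the model. It is a tree of one-dimensional lattices joined by shortcuts, called the $K$-fuzz in \cite{MO}. For growing degree, Meunier and O'Rourke \cite{MO} prove the semicircle law when $pK\to\infty$ and $K/n\to0$. They conjecture that a limiting law also exists when $K\to\infty$, $K/n\to0$ and $pK$ tends to a positive constant, but do not propose a candidate.

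These results suggest a question that does not seem to have been asked: \emph{what becomes of the $K$-fuzz when $K\to\infty$?} As a graph it has no limit, since every vertex has at least $K/2$ neighbors. For the same reason, every column of the adjacency matrix has diverging norm. We ask whether the adjacency matrix, without any normalization, has a local limit all the same.

\subsection{Our contribution}

We show that it does when $pK$ converges to a finite constant and $K$ satisfies a non-resonance condition, which is automatic if $K\to\infty$ and $K/n\to0$. In the limit, each one-dimensional lattice of the $K$-fuzz is replaced by a \emph{two-dimensional} one.

The second dimension has a simple origin. Write $k=K/2$, and let $D_n$ be the adjacency matrix of the ring lattice on $\Z_n=\Z/n\Z$. Two consecutive columns of $D_n+I$ differ in only two entries. In terms of the shifts $ae_x=e_{x+k}$ and $be_x=e_{x+k+1}$, this reads
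\begin{equation}\label{eq:telescope}
    (D_n+I)(b-a)=ab-I.
\end{equation}
Thus $D_n+I$ is a quotient of two sparse matrices. When $1\ll K\ll n$, the commuting shifts $a$ and $b$ satisfy no short relation, so they look locally like the generators of $\Z^2$. One consequence is that a quantum particle started at a vertex does not spread over its $K$ neighbors. At any fixed time, almost all of its mass is on a bounded number of vertices.

We use the limit in two ways. First, we prove the conjecture of \cite{MO} and describe the limiting law (Theorem~\ref{thm:esd}). It has no first moment and, unlike the limiting law of a sparse Erd\H{o}s--R\'enyi graph, no atoms. Second, the eigenvalue equation on each plane is a discrete wave equation. Its dispersion forces most eigenvectors to spread out in $\ell^r$ for some $r>1$, whatever the limit of $pK$ (Theorem~\ref{thm:vectors}).

\subsection{Definition of the model and of its limit}

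\begin{defi}[Watts--Strogatz random graph]\label{def:ws}
Let $K=2k$ with $0<K<n$, and let $p\in[0,1]$. Start from the ring lattice on $\Z_n$, whose edges are $\{i,i+s\}$ for $1\le i\le n$ and $1\le s\le k$. Go through the pairs $(i,s)$ in lexicographic order. Independently with probability $p$, replace $\{i,i+s\}$ by $\{i,y\}$, where $y$ is uniform among the vertices other than $i$ that are not adjacent to $i$ just before this step. If there is no such vertex, keep the edge. The resulting graph is $WS_n(K,p)$.
\end{defi}

Throughout, $A_n$ is the adjacency matrix of $WS_n(K_n,p_n)$. In view of \eqref{eq:telescope}, it is convenient to work with
\[
    M_n=A_n+I.
\]
On $\ell^2(\Z^2)$, let $a$ and $b$ denote the shifts by $(1,0)$ and $(0,1)$. Fourier series turn them into multiplication by $e^{i\alpha}$ and $e^{i\beta}$. We let $T$ be the unbounded self-adjoint operator of multiplication by
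\begin{equation}\label{eq:symbol}
    \frac{ab-1}{b-a}=\cos\alpha+\sin\alpha\,\cot\frac{\beta-\alpha}{2}.
\end{equation}

\begin{defi}[Planar fuzz]\label{def:fuzz}
A \emph{plane} is a copy of $\Z^2$, and its points are called \emph{sites}. A \emph{triple} consists of three sites with three different roles: owner, old end and new end. It carries two \emph{links}, one of weight $-1$ between the owner and the old end, and one of weight $+1$ between the owner and the new end.

Let $C\ge0$. Start with one plane, whose origin $o$ is the root. Independently for each site and each of the three roles, create $\poisson(C/2)$ triples in which this site plays this role. The two other sites of each triple created are the origins of two new planes. Repeat the procedure at all sites, origins included, of all new planes. The resulting structure is the \emph{planar fuzz} $\cF_C$.
\end{defi}

The planes of $\cF_C$, joined by the links, form a tree. We let $a$, $b$ and $T$ act on $\ell^2(\cF_C)$ plane by plane, and we write $V$ for the symmetric matrix of link weights. Finally, we set
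\[
    \cD=\{(b-a)f: f\text{ finitely supported}\}.
\]

\subsection{Main results}
We consider the assumptions
\begin{equation}\label{eq:C}
    p_nK_n\toninfty C\in[0,\infty)
\end{equation}
and
\begin{equation}\label{eq:NR}
    \dist(\ell K_n,n\Z)\toninfty\infty\qquad\text{for every integer }\ell\ge1.
\end{equation}
Condition \eqref{eq:NR} holds if $K_n\to\infty$ and $K_n/n\to0$, and also if $K_n/n$ has an irrational limit. It fails if $K_n$ is bounded or if $K_n=2\lfloor n/4\rfloor$.

\begin{thm}\label{thm:local}
For every $C\ge0$, the operator $T+V$ is almost surely essentially self-adjoint on $\cD$. Denote its closure by $H$.

Assume \eqref{eq:C} and \eqref{eq:NR}, and let $o_n$ be a uniform vertex independent of $A_n$. The pairs $(A_n,o_n)$ can be coupled with $\cF_C$ so that the following holds almost surely. There are finite sets of sites $B_n\ni o$, with every site in $B_n$ for all large $n$, and injections $\iota_n:B_n\to\Z_n$ that send $o$ to $o_n$ and the steps $(1,0)$, $(0,1)$ to the steps $K_n/2$, $K_n/2+1$. For every bounded continuous $F:\R\to\mathbb{C}$,
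\[
    \big\|F(M_n)e_{o_n}-\iota_nF(H)\delta_o\big\|_2\toninfty0,
\]
where $\iota_n\psi=\sum_{x\in B_n}\psi(x)e_{\iota_n(x)}$.
\end{thm}

Let $\mu_M$ denote the empirical spectral distribution of a Hermitian matrix $M$. Define the probability measure $\nu_C$ by $\int F\,d\nu_C=\E\langle\delta_o,F(H)\delta_o\rangle$.

\begin{thm}\label{thm:esd}
Assume \eqref{eq:C}. Then $\mu_{M_n}\to\nu_C$ weakly in probability if and only if \eqref{eq:NR} holds. The measures $\nu_C$, $C\ge0$, have the following properties.
\begin{enumerate}
    \item\label{it:tail} $\nu_C$ is symmetric, its support is $\R$, and $\nu_C((x,\infty))\sim\frac{2}{\pi^2x}$ as $x\to\infty$.
    \item\label{it:log} $\int\log|t-w|\,\nu_C(dt)\ge0$ for all $w\in\R$. Moreover, there is $c=c(C)$ such that
    \[
        \nu_C([w-\eps,w+\eps])\le\frac{c+\log(1+|w|)}{\log(1/\eps)}\qquad(w\in\R,\ 0<\eps<1).
    \]
    In particular, $\nu_C$ has no atoms.
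    \item\label{it:zero} $\nu_0$ has density $\frac{1}{\pi^2t}\log\left|\frac{1+t}{1-t}\right|$.
    \item\label{it:sc} As $C\to\infty$, the image of $\nu_C$ under $t\mapsto(t-1)/\sqrt{2C}$ converges weakly to the semicircle law on $[-2,2]$.
\end{enumerate}
\end{thm}

Combined with the semicircle law of \cite{MO}, this gives a statement that needs no assumption on the rewiring probability.

\begin{cor}\label{cor:spike}
Assume that $K_n\to\infty$ and $K_n/n\to0$, and let $p_n\in[0,1]$ be arbitrary. If $\eps_n\downarrow0$, then $\sup_w\mu_{A_n}([w,w+\eps_n])\to0$ in probability. In particular, the largest multiplicity of an eigenvalue of $A_n$ is $o(n)$ in probability.
\end{cor}

The corollary fails for fixed $K$ and fixed $p\in(0,1)$; see Remark~\ref{rk:fixedK}. We now turn to eigenvectors.

\begin{thm}\label{thm:vectors}
Let $C\ge0$.
\begin{enumerate}
    \item For every compact $J\subset\R\setminus\{-1,0,1\}$, there is $r\in(1,2)$ such that, almost surely, $H$ has no eigenvector in $\ell^r$ with eigenvalue in $J$.
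    \item For every $\eps>0$, there is $r=r(C,\eps)\in(1,2)$ with the following property. Under \eqref{eq:C} and \eqref{eq:NR}, for every fixed $L$ and with probability tending to one, every orthonormal eigenbasis of $A_n$ contains at most $\eps n$ vectors $u$ with $\|u\|_r\le L$.
\end{enumerate}
\end{thm}

The proof of the semicircle law in \cite{MO} compares $A_n$ with a sum $Z_n+U_n$ of independent matrices. Here $Z_n$ is the adjacency matrix of the ring lattice after each edge is deleted independently with probability $p_n$, and $U_n$ is that of an Erd\H{o}s--R\'enyi graph with parameter $p_nK_n/n$. Our last result shows that this comparison does not extend to our regime.

\begin{prop}\label{prop:surrogate}
Assume \eqref{eq:C} with $C>0$, and \eqref{eq:NR}. Then $\mu_{Z_n+U_n+I}$ converges weakly in probability to a measure different from $\nu_C$.
\end{prop}

\subsection{Discussion and conjectures}

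Theorem~\ref{thm:esd} proves \cite[Conjecture 5]{MO}: the measure called $\mu_C$ there is the image of $\nu_C$ under $t\mapsto(t-1)/\sqrt{2C}$. Part \eqref{it:sc} confirms the accompanying prediction for $C\to\infty$.

The case $C=0$ shows that \cite[Proposition 4]{MO} is incorrect as stated. That proposition asserts that $\mu_{A_n/\sqrt{p_nK_n}}\to\delta_0$ when $p_nK_n\to0$ and $K_n/n\to0$. If $K_n\to\infty$, then $\mu_{A_n}$ already has an atomless limit, so after division by $\sqrt{p_nK_n}$ all the mass escapes to infinity. The proof in \cite{MO} applies a lemma that assumes $p_nK_n\to\infty$. The main theorem of that paper is not affected.

Theorem~\ref{thm:vectors} does not rule out eigenvectors of $H$ in $\ell^2$. However, Aizenman and Warzel \cite{AW} show, for random Schr\"odinger operators on regular trees, that delocalization is governed by summability at the exponent $1$ rather than $2$. Their argument requires a random potential with a density, which our model does not have. Their work suggests the following statement, which we have not been able to prove.

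\begin{conj}
For every $C>0$, the spectrum of $H$ is almost surely purely absolutely continuous.
\end{conj}

\subsection{Related work}

Local convergence is due to Benjamini and Schramm \cite{BS}, and we use the framework of Aldous and Lyons \cite{AL}. The passage from local convergence to convergence of resolvents on a core follows Bordenave and Lelarge \cite{BL}. The new point here is that the structure which converges is not the graph itself, but the one generated by the two shifts in \eqref{eq:telescope}. Knowles and Polzer \cite{KP} have recently studied the density of states of graphs to which random edges are added. A dependence of spectral limits on arithmetic relations is known for random $k$-circulants \cite{BMS}. In physics, the observation that uniform long-range hopping may have little effect on transport is known as shielding \cite{CKB}.

The limiting law of a sparse Erd\H{o}s--R\'enyi graph has a dense set of atoms. Bordenave, Sen and Vir\'ag \cite{BSV} determine when it has a continuous part and develop labeling techniques to bound atoms; see also Veprev \cite{Vep}. Arras and Bordenave \cite{AB} prove that absolutely continuous spectrum exists when the mean degree is large. Our proof of part \eqref{it:log} of Theorem~\ref{thm:esd} adapts Herman's subharmonicity argument \cite{Her}. The step from a lower bound on the logarithmic potential to a modulus of continuity is that of Craig and Simon \cite{CS}.

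For $w=\pm i$, the equation $(ab-1)f=w(b-a)f$ is the discrete Cauchy--Riemann equation studied by Duffin \cite{Duf}. We use it for real $w$, where it is hyperbolic. Stockman, Faleev and Bergman \cite{SFB} found a related obstruction to strong localization for surface plasmons.

\subsection{Overview of the paper}
Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:local}, \ref{sec:esd} and~\ref{sec:vectors} prove Theorems~\ref{thm:local}, \ref{thm:esd} and~\ref{thm:vectors}, respectively, and Section~\ref{sec:surrogate} proves Proposition~\ref{prop:surrogate}. Appendix~\ref{sec:tools} states the results that we quote.

\section{Notation}\label{sec:notation}

We often drop the index $n$ from $K$, $k$ and $p$. Coordinate vectors are written $e_x$ on $\Z_n$ and $\delta_x$ on $\cF_C$. For a measure $\mu$ on $\R$, we set $\overline\mu(x)=\mu(\{t:|t|>x\})$.

A \emph{network} is a set of sites equipped with two commuting permutations, called the steps, and with a collection of triples. Two sites are neighbors if they differ by a step or belong to a common triple. Balls are taken for this notion of neighbor. Random rooted networks \emph{converge locally} if, for every $R$, the isomorphism type of the ball of radius $R$ around the root converges in distribution.

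The planar fuzz is a network. We make $\Z_n$ into a network $\mathcal G_n$ by taking the steps $+k$ and $+(k+1)$, and by recording each replacement of $\{i,i+s\}$ by $\{i,y\}$ as a triple with owner $i$, old end $i+s$ and new end $y$. Let $V_n$ be the matrix obtained by adding up the link weights, and let $T_n=D_n+I$. Then $V_n=A_n-D_n$, so that
\[
    M_n=T_n+V_n.
\]
The entries of $V_n$ lie in $\{-1,0,1\}$, and each triple affects four of them. Hence $\E\tr V_n^2\le4nkp$, and
\begin{equation}\label{eq:Vtail}
    \E\,\overline\mu_{V_n}(x)\le\frac{2pK}{x^2}\qquad(x>0).
\end{equation}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

The proof rests on the following two statements.

\begin{prop}\label{prop:network}
Assume \eqref{eq:C} and \eqref{eq:NR}. Then $(\mathcal G_n,o_n)$ converges locally to $(\cF_C,o)$. The balls around two independent uniform roots converge jointly to those of two independent copies of $\cF_C$.
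\end{prop}

\begin{lemma}\label{lm:sa}
Almost surely, $T+V$ is essentially self-adjoint on $\cD$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Proposition~\ref{prop:network} and Skorokhod's representation theorem, we may assume that, almost surely, the balls of radius $R_n$ in $\cF_C$ and $\mathcal G_n$ are isomorphic for some random radii $R_n\to\infty$. Let $B_n$ be the ball in $\cF_C$, and let $\iota_n$ be an isomorphism. As an operator, $\iota_n$ has norm at most $1$. For finitely supported $f$ and large $n$,
\begin{equation}\label{eq:intertwine}
    a\iota_nf=\iota_naf,\qquad b\iota_nf=\iota_nbf,\qquad V_n\iota_nf=\iota_nVf.
\end{equation}
By \eqref{eq:telescope}, it follows that $M_n\iota_n\varphi=\iota_nH\varphi$ for every $\varphi\in\cD$ and all large $n$. Consider the property
\begin{equation}\label{eq:strong}
    \|F(M_n)\iota_n\psi-\iota_nF(H)\psi\|_2\toninfty0\qquad\text{for all }\psi\in\ell^2(\cF_C).
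\end{equation}
Let $F(t)=(t-z)^{-1}$ with $z\notin\R$. If $\psi\in(H-z)\cD$, the difference in \eqref{eq:strong} vanishes for large $n$. This subspace is dense by Lemma~\ref{lm:sa}, and the resolvents are uniformly bounded, so \eqref{eq:strong} holds for this $F$.

The functions satisfying \eqref{eq:strong} form an algebra that is closed under uniform limits. By the Stone--Weierstrass theorem, it contains $C_0(\R)$. Now let $F$ be bounded and continuous, and let $\chi\in C_0(\R)$. Applying \eqref{eq:strong} to $\chi$ and to $F\chi$ gives the convergence for $F$ on all vectors of the form $\chi(H)\psi$. These vectors are dense, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:network}}\label{subsec:network}

Let $N_i$ be the set of vertices other than $i$ that are not adjacent to $i$ in the ring lattice, and let $m=|N_i|=n-1-K$. By \eqref{eq:NR} with $\ell=1$, both $k$ and $m$ tend to infinity. In particular, $p\to0$.

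\medskip
\noindent\emph{Step 1: making the rewirings independent.} Let $\mathcal G_n'$ be the network in which each ring edge $\{i,i+s\}$ independently produces a triple with probability $p$, whose new end is uniform in $N_i$. We use the same coin tosses for $\mathcal G_n$ and $\mathcal G'_n$, and at each step we couple the two new ends optimally.

Let $d_i$ be the final number of links at $i$ in $\mathcal G_n$. Just before the coin toss for $(i,s)$, the set of admissible new ends differs from $N_i$ in some number $\Delta_{i,s}\le d_i$ of elements. Given the past, the two networks therefore disagree at this step with probability at most $p\Delta_{i,s}/m$. This bound also covers the case where no vertex is admissible. Since $\sum_i\E d_i\le4nkp$, the expected number of disagreements is at most
\[
    \frac{4n(kp)^2}{m}=o(n).
\]
Let $X$ be the set of vertices involved in a disagreement. Among the vertices whose $2R$-ball in $\mathcal G_n'$ has at most $L$ elements, at most $L|X|$ lie within distance $R$ of $X$. Local convergence makes the sizes of balls tight, so it suffices to prove the proposition for $\mathcal G'_n$.

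\medskip
\noindent\emph{Step 2: the steps have no short relation.} Fix $(x_1,x_2)\in\Z^2$, and suppose that
\[
    x_1k+x_2(k+1)=(x_1+x_2)k+x_2\equiv0\pmod n
\]
for infinitely many $n$. Then $\dist((x_1+x_2)K,n\Z)\le2|x_2|$ for these $n$, so $x_1+x_2=0$ by \eqref{eq:NR}. It follows that $x_1=x_2=0$. Thus, for large $n$, the steps map any fixed box of $\Z^2$ injectively into $\Z_n$.

\medskip
\noindent\emph{Step 3: exploration.} We explore the ball around the root in $\mathcal G_n'$, revealing the triples through one vertex at a time. Suppose that we have treated a set $S$ of bounded size and have found a bounded number of triples. The ring edges that have not been found to produce a triple remain independent. Those with an endpoint in $S$ produce none. Any other edge $\{i,i+s\}$ produces a triple with a given new end in $N_i\setminus S$ with conditional probability $(1+O(p))p/m$.

Let $x\notin S$ be the next vertex. It can be the owner for $k-O(1)$ edges and the old end for $k-O(1)$ edges, each with probability $(1+o(1))p$. It can be the new end for $mk-O(k)$ edges, each with probability $(1+o(1))p/m$. These three families of edges are disjoint, and $kp\to C/2$. The numbers of new triples through $x$ in the three roles therefore converge to independent $\poisson(C/2)$ variables.

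Now let $B\subset\Z_n$ be a set of bounded size determined by the past. Consider the new triples through $x$ for which one of the two other vertices, or their difference, lies in $B$. Such a condition leaves $O(k+m)$ possible triples, each of probability $O(p/m)$. Their expected number is thus $O(1/m+1/k)=o(1)$. Consequently, with probability tending to one, no new vertex is within a bounded number of steps of an earlier vertex or of another new vertex. By Step 2, each new vertex is then the origin of a new piece of plane. This is the rule of Definition~\ref{def:fuzz}.

Balls in $\cF_C$ are almost surely finite, so local convergence follows by induction on the number of vertices treated. A second uniform root avoids any set of bounded size with probability tending to one. Continuing the exploration from it gives an independent copy. \qed

\subsection{Proof of Lemma~\ref{lm:sa}}

Let $z=\pm i$. On one plane, $(T-z)\cD$ is the image of the finitely supported functions under $ab-1-z(b-a)$. This trigonometric polynomial is nonzero almost everywhere on the torus, so the image is dense. Hence $T$ is essentially self-adjoint on $\cD$.

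The operator $V$ is unbounded, and we handle it by a dimension argument. Proposition~\ref{prop:network}, with $K_n=2\lfloor\sqrt n\rfloor$, shows that $\cF_C$ is a local limit of finite networks. We may therefore use the trace $\tau$ of Theorem~\ref{thm:trace}. Let $V^L$ be obtained from $V$ by discarding each link that has an endpoint with more than $L$ links. Let $X_L$ be the set of endpoints of the discarded links. Since $V^L$ is bounded, $(T+V^L-z)\cD$ is dense.

Let $\Pi$ be the projection onto the orthogonal complement of $(T+V-z)\cD$. Suppose that $\psi$ is in the range of $\Pi$ and vanishes on $X_L$. For $\varphi\in\cD$, the vector $(V-V^L)\varphi$ is supported in $X_L$. Hence $\psi$ is orthogonal to $(T+V^L-z)\cD$, and so $\psi=0$. In other words, the projection onto $\ell^2(X_L)$ is injective on the range of $\Pi$. Theorem~\ref{thm:trace} gives
\[
    \tau(\Pi)\le\PP(o\in X_L)\xrightarrow[L\to\infty]{}0.
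\]
Since $\tau$ is faithful, $\Pi=0$ almost surely. \qed

\section{Proof of Theorem~\ref{thm:esd}}\label{sec:esd}

\subsection{Preliminaries}
We first show that the tails of the limiting law are those of the ring lattice, and that they detect a failure of \eqref{eq:NR}.

\begin{lemma}\label{lm:tail}
Assume \eqref{eq:C}. Suppose that, along a subsequence, $\mu_{T_n}\to\sigma$ and $\E\mu_{M_n}\to\nu$ weakly. If $x\,\overline\sigma(x)\to c$ as $x\to\infty$, then $x\,\overline\nu(x)\to c$.
\end{lemma}

\begin{proof}
Set $y=x^{2/3}$. By Theorem~\ref{thm:weyl} and \eqref{eq:Vtail}, for all but countably many $x>1$,
\[
    \overline\sigma(x+y)-\frac{2C}{y^2}\le\overline\nu(x)\le\overline\sigma(x-y)+\frac{2C}{y^2}.
\]
Since $y=o(x)$, $y^{-2}=o(1/x)$ and $\overline\nu$ is monotone, the claim follows.
\end{proof}

\begin{lemma}\label{lm:resonant}
If \eqref{eq:NR} fails, then $\mu_{T_n}$ converges weakly along a subsequence to a measure $\sigma$ for which $\lim_{x\to\infty}x\,\overline\sigma(x)$ exists and differs from $4/\pi^2$.
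\end{lemma}

\begin{proof}
Pass to a subsequence along which $\ell K_n$ is congruent modulo $n$ to a fixed integer, for some fixed $\ell\ge1$. By a diagonal argument, we may also assume that, for each $(j,s)\in\Z^2$, the relation $j+sk\equiv0\pmod n$ either holds for all large $n$ or fails for all large $n$. The pairs for which it holds form a nonzero subgroup of $\Z^2$ that contains no $(j,0)$ with $j\ne0$. This subgroup is therefore generated by a single pair $(j,s)$ with $s\ge1$.

Let $u$ be a uniform $n$th root of unity and $v=u^k$. Comparing Fourier coefficients, we see that $(u,v)$ converges in distribution to the Haar measure on $\{u^jv^s=1\}$. Under this measure, $u=e^{2i\phi}$ with $\phi$ uniform on $(-\pi/2,\pi/2)$, and $v$ is uniform among the $s$ solutions of $v^s=u^{-j}$.

By \eqref{eq:telescope} and \eqref{eq:symbol}, the eigenvalue of $T_n$ associated with $u\neq1$ is $\Re v+\Im v\cot\phi$. Hence $\mu_{T_n}$ converges to the law $\sigma$ of this quantity under the Haar measure. As $\phi\to0$, the possible values of $v$ tend to the $s$th roots of unity. Therefore
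\[
    \lim_{x\to\infty}x\,\overline\sigma(x)=\frac2\pi\cdot\frac1s\sum_{l=0}^{s-1}\left|\sin\frac{2\pi l}{s}\right|.
\]
The average on the right is an algebraic number, so it is not equal to $2/\pi$.
\end{proof}

\subsection{The logarithmic potential}
For $|\zeta|=1$, let $H(\zeta)$ be the operator obtained from $H$ by replacing $(a,b)$ with $(\zeta a,\zeta b)$ in \eqref{eq:symbol}. Since the planes form a tree, there is an integer-valued function $\gamma$ on the sites that vanishes at $o$, increases by $1$ along both steps, and is constant across links. Conjugation by the diagonal unitary $\zeta^\gamma$ multiplies $a$ and $b$ by $\zeta$ and preserves $V$. This unitary also preserves $\cD$ and $\delta_o$. Hence
\begin{equation}\label{eq:gauge}
    H(\zeta)=\zeta^\gamma H\zeta^{-\gamma},
\end{equation}
and the expected spectral measure of $H(\zeta)$ at the root is $\nu_C$ for every $\zeta$.

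\begin{lemma}\label{lm:potential}
We have $\int\log(1+|t|)\,\nu_C(dt)<\infty$, and $\int\log|t-w|\,\nu_C(dt)\ge0$ for all $w\in\R$.
\end{lemma}

\begin{proof}
Take sequences satisfying \eqref{eq:C} and \eqref{eq:NR}, and let $\omega=e^{i\pi/n}$. On $\Z_n$, the eigenvalues of $\omega a^{-1}b$ are the roots of $X^n+1$, so $|\det(\omega b-a)|=2$. For $|\zeta|=1$, define
\[
    T_n(\zeta)=(\zeta^2\omega ab-I)\big(\zeta(\omega b-a)\big)^{-1},\qquad M_n(\zeta)=T_n(\zeta)+V_n.
\]
The matrix $T_n(\zeta)$ is the real function \eqref{eq:symbol} of the commuting unitaries $\zeta a$ and $\zeta\omega b$, so it is Hermitian. Fix $z\notin\R$. We have
\begin{equation}\label{eq:pencil}
    (M_n(\zeta)-z)\,\zeta(\omega b-a)=\zeta^2\omega ab-I+\zeta(V_n-z)(\omega b-a).
\end{equation}
The determinant of the right-hand side is a polynomial in $\zeta$ that equals $\pm1$ at $\zeta=0$. The logarithm of its modulus is subharmonic, and hence has nonnegative mean on the unit circle. Writing $d\zeta$ for the uniform probability measure on the circle, we obtain
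\begin{equation}\label{eq:herman}
    \int\!\!\int\log|t-z|\,\mu_{M_n(\zeta)}(dt)\,d\zeta\ge-\frac{\log2}{n}.
\end{equation}

We now pass to the limit. Fix $\zeta$ and a finitely supported $f$, and let $\varphi=\zeta(b-a)f$. Apply \eqref{eq:pencil} to $\iota_nf$. Since $\omega\to1$, the relations \eqref{eq:intertwine} give
\[
    \big\|(M_n(\zeta)-z)^{-1}\iota_n(H(\zeta)-z)\varphi-\iota_n\varphi\big\|_2\toninfty0.
\]
As in the proof of Theorem~\ref{thm:local}, it follows that \eqref{eq:strong} holds for $M_n(\zeta)$ and $H(\zeta)$. By \eqref{eq:gauge}, $\E\mu_{M_n(\zeta)}\to\nu_C$ weakly.

The eigenvalues of $T_n(\zeta)$ are bounded in modulus by the numbers $|\sin(\pi(j+\frac12)/n)|^{-1}$, $0\le j<n$. Hence $\overline\mu_{T_n(\zeta)}(x)\le2/x$. By Theorem~\ref{thm:weyl} and \eqref{eq:Vtail},
\[
    \E\,\overline\mu_{M_n(\zeta)}(2x)\le\frac2x+\frac{2pK}{x^2}.
\]
Thus $\log|t-z|$ is uniformly integrable, uniformly in $n$ and $\zeta$, and it is $\nu_C$-integrable. Taking expectations and limits in \eqref{eq:herman} gives $\int\log|t-z|\,\nu_C(dt)\ge0$. Finally, take $z=w+i\eta$ and let $\eta\downarrow0$ by monotone convergence.
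\end{proof}

\subsection{Core of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:esd}]
Assume \eqref{eq:NR}, and let $F$ be real, bounded and continuous. If $o_n'$ is a second independent uniform root, the first two moments of $\int F\,d\mu_{M_n}$ are
\[
    \E\big[F(M_n)_{o_no_n}\big]\quad\text{and}\quad\E\big[F(M_n)_{o_no_n}F(M_n)_{o_n'o_n'}\big].
\]
By Proposition~\ref{prop:network}, the proof of Theorem~\ref{thm:local} applies at the two roots simultaneously, with independent limits. These moments therefore converge to $\int F\,d\nu_C$ and to its square. This proves that \eqref{eq:NR} is sufficient.

\medskip
\noindent\emph{Proof of \eqref{it:zero}.} The measure $\nu_0$ is the law of \eqref{eq:symbol} for independent uniform angles $\alpha$ and $\beta$. Given $\alpha$, this is a Cauchy law with center $\cos\alpha$ and scale $|\sin\alpha|$. The density of $\nu_0$ is therefore
\[
    \frac1{\pi^2}\int_0^\pi\frac{\sin\alpha\,d\alpha}{t^2-2t\cos\alpha+1}=\frac1{\pi^2t}\log\left|\frac{1+t}{1-t}\right|.
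\]
In particular, $x\,\overline\nu_0(x)\to4/\pi^2$.

\medskip
\noindent\emph{Proof of \eqref{it:tail}.} We have $H(-1)=-T+V$. Conjugation by the function that equals $\pm1$ according to the parity of the plane in the tree preserves $T$ and changes the sign of $V$. Together with \eqref{eq:gauge}, this shows that $\nu_C$ is symmetric.

Under \eqref{eq:NR}, the case $p_n=0$ gives $\mu_{T_n}\to\nu_0$. Lemma~\ref{lm:tail} then yields $x\,\overline\nu_C(x)\to4/\pi^2$, which by symmetry is the stated tail estimate.

Let $w\in\R$ and $\eps>0$. The spectrum of $T$ is $\R$, so there is a unit vector $\varphi\in\cD$, supported in the root plane, with $\|(T-w)\varphi\|_2<\eps$. With positive probability, no link meets the support of $\varphi$. On that event, the spectral projection of $H$ on $(w-\eps,w+\eps)$ does not annihilate $\varphi$, so it does not annihilate $\delta_x$ for some $x$ in the support of $\varphi$. The law of $\cF_C$ is invariant under translations of the root plane. Hence $\nu_C((w-\eps,w+\eps))>0$.

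\medskip
\noindent\emph{Necessity of \eqref{eq:NR}.} Suppose that $\mu_{M_n}\to\nu_C$ in probability while \eqref{eq:NR} fails. Lemmas~\ref{lm:tail} and~\ref{lm:resonant} show that $x\,\overline\nu_C(x)$ has a limit different from $4/\pi^2$. This contradicts \eqref{it:tail}.

\medskip
\noindent\emph{Proof of \eqref{it:log}.} The first claim is Lemma~\ref{lm:potential}. It implies that
\[
    \nu_C([w-\eps,w+\eps])\log\frac1\eps\le\int\log^+|t-w|\,\nu_C(dt)\le\log(1+|w|)+\int\log(1+|t|)\,\nu_C(dt).
\]

\medskip
\noindent\emph{Proof of \eqref{it:sc}.} Let $C_j\to\infty$. Choose an increasing sequence $n_j$, and set $K=2\lfloor\sqrt{n_j}\rfloor$ and $p=C_j/K$. If $n_j$ is large enough, then $p\le1/j$, and the L\'evy distance between $\E\mu_{M_{n_j}}$ and $\nu_{C_j}$ is at most $1/j$. Since $Kp(2-p)\sim2C_j$, the claim follows from Theorem~\ref{thm:MO}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spike}]
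By passing to subsequences, we may assume that $p_nK_n\to C\in[0,\infty]$. Weak convergence to an atomless law implies uniform convergence of the distribution functions. If $C<\infty$, we conclude by Theorem~\ref{thm:esd}. If $C=\infty$, we conclude by Theorem~\ref{thm:MO}, since the normalization there only shortens the intervals.
\end{proof}

\begin{rk}\label{rk:fixedK}
For fixed $K$ and $p\in(0,1)$, the eigenvalue $-1$ of $A_n$ has expected multiplicity of order $n$. Step 1 of Subsection~\ref{subsec:network} applies here, so up to a perturbation of expected rank $o(n)$ we may work with $\mathcal G_n'$ and its link matrix $V_n'$.

Consider the pairs $(i,i+1)$ at which the only rewired ring edges are $\{i-k,i\}$ and $\{i+1,i+1+k\}$. With high probability, there are order $n$ disjoint such pairs. If the second edge has new end $y$, and neither $i$ nor $i+1$ is the new end of a triple, then
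\[
    (T_n+V_n')(e_{i+1}-e_i)=e_y.
\]
The new ends are independent and uniform on $n-O(1)$ vertices. Hence a given $y$ arises in this way from two of the pairs with probability bounded below. Subtracting the two identities gives a vector in the kernel, and the vectors obtained for different $y$ have disjoint supports.
\end{rk}

\section{Proof of Theorem~\ref{thm:vectors}}\label{sec:vectors}

For $w\in\R$, set $P_w=ab-1-w(b-a)$. An eigenvector $\psi$ of $H$ with eigenvalue $w$ is orthogonal to $(H-w)\cD$. Taking adjoints and multiplying by $-ab$, we obtain the pointwise equation
\begin{equation}\label{eq:wave}
    P_w\psi=-(b-a)V\psi.
\end{equation}
By \eqref{eq:telescope}, the eigenvectors of $M_n$ satisfy the same equation on $\mathcal G_n$.

We will express the value of $\psi$ at the origin of a plane through its values on the neighboring planes, using coefficients that are all smaller than $1$ and that vanish at the origin. Let $\rho(x)=(1+|x|)^{-1/3}$ for $x\in\Z^2$.

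\begin{prop}\label{prop:kernel}
For $w\in\R\setminus\{-1,0,1\}$, there is $g_w:\Z^2\to\R$ with $g_w(0)=0$ and the following properties.
\begin{enumerate}
    \item If $J\subset\R\setminus\{-1,0,1\}$ is compact, then $g_J(x)=\sup_{w\in J}|g_w(x)|$ satisfies $\sup_xg_J(x)<1$ and $g_J=O(\rho)$.
    \item If $\psi\in\ell^2(\Z^2)$ and $\xi:\Z^2\to\mathbb{C}$ satisfy $P_w\psi=(b-a)\xi$ and
    \begin{equation}\label{eq:decay}
        \liminf_{s\to\infty}\,(\rho*|\xi|)(s,-s)=0,
    \end{equation}
    then $\psi=g_w*\xi$.
\end{enumerate}
\end{prop}

We first deduce the theorem from this proposition.

\begin{proof}[Proof of Theorem~\ref{thm:vectors}]
Fix $J$. By the first part of Proposition~\ref{prop:kernel} and dominated convergence, there is $q>6$ such that
\[
    \vartheta=2C\sum_{x\in\Z^2}g_J(x)^q<1.
\]
Let $r=q/(q-1)$. We claim that, almost surely, every solution $\psi\in\ell^r(\cF_C)$ of \eqref{eq:wave} with $w\in J$ vanishes at $o$.

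Consider one plane, let $\xi$ be the restriction of $-V\psi$ to it, and let $d_x$ be the number of links at its site $x$. For $x\ne0$, the $d_x$ are independent with mean $2C$. Since $\rho\in\ell^q$, Fatou's lemma shows that, almost surely and in every plane,
\[
    \liminf_{s\to\infty}\sum_x\rho\big((s,-s)-x\big)^qd_x<\infty.
\]
The links leaving a plane end at distinct sites. Any finite set of these links contributes $o(1)$ to $(\rho*|\xi|)(s,-s)$ as $s\to\infty$. By H\"older's inequality, the other links contribute at most the $q$th root of the sum above, times the $\ell^r$ norm of $\psi$ on their far ends. This norm can be made arbitrarily small, so \eqref{eq:decay} holds.

Proposition~\ref{prop:kernel} now gives, in the coordinates of any plane,
\[
    |\psi(0)|\le\sum_{x\ne0}g_J(-x)\sum_{y\text{ linked to }x}|\psi(y)|.
\]
Each $y$ in this sum is the origin of a plane that lies one level further from the root. Iterating $\ell$ times, we obtain a set $S_\ell$ of origins and weights $\omega_y$, each a product of $\ell$ values of $g_J$, such that
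\[
    |\psi(o)|\le\sum_{y\in S_\ell}\omega_y|\psi(y)|\le\Big(\sum_{y\in S_\ell}\omega_y^q\Big)^{1/q}\|\psi\|_r.
\]
The weights do not depend on $\psi$ or $w$. The branching construction gives $\E\sum_{y\in S_\ell}\omega_y^q=\vartheta^\ell$, so this sum tends to $0$ almost surely. The claim follows. By Theorem~\ref{thm:trace}, it then holds at every site, which proves the first part of the theorem.

For the second part, recall that $\nu_C$ has no atoms. We can thus take for $J$ a finite union of closed intervals with $\nu_C(J)>1-\eps/2$. Let $r$ be as above. A unit vector $u$ with $\|u\|_r\le L$ satisfies $1\le\|u\|_\infty^{2-r}L^r$, so it has an entry of modulus at least $\kappa=L^{-r/(2-r)}$. Let $X_n$ be the set of vertices $x$ such that $|u(x)|\ge\kappa$ for some unit eigenvector $u$ of $M_n$ with eigenvalue in $J$ and $\|u\|_r\le L$.

Work in the coupling of Theorem~\ref{thm:local}, and suppose that $o_n\in X_n$ infinitely often. Along a subsequence, the corresponding eigenvalues converge to some $w\in J$, and the functions $u\circ\iota_n$ converge pointwise to some $\psi$. At each site, equation \eqref{eq:wave} involves finitely many values, so $\psi$ solves it. Moreover, $\|\psi\|_r\le L$ and $|\psi(o)|\ge\kappa$. By the claim, this has probability zero. Therefore $\E|X_n|=n\,\PP(o_n\in X_n)=o(n)$.

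In an orthonormal basis, at most $\kappa^{-2}$ vectors have modulus at least $\kappa$ at a given vertex. Hence at most $\kappa^{-2}|X_n|$ vectors of an eigenbasis have eigenvalue in $J$ and $\|u\|_r\le L$. By Theorem~\ref{thm:esd}, at most $\eps n/2$ eigenvalues lie outside $J$ with probability tending to one. This completes the proof.
\end{proof}

\subsection{The propagator}
We identify a function $f$ on $\Z^2$ with the formal series $\sum_xf(x)a^{x_1}b^{x_2}$. For $0<|t|<1$, set
\[
    Q_t(a,b)=1-ta+tb-ab=(1-ta)\big(1-b\,m_t(a)\big),\qquad m_t(a)=\frac{a-t}{1-ta}.
\]
Let $W_t(a,b)=\sum_{x_1,x_2\ge0}h_t(x)a^{x_1}b^{x_2}$ be the Taylor series of $1/Q_t$, and set $h_t=0$ outside the quadrant.

\begin{lemma}\label{lm:propagator}
We have $h_t(0)=1$ and $|h_t(x)|<1$ for $x\ne0$. Moreover, $h_t=O(\rho)$ uniformly for $t$ in compact subsets of $(-1,1)\setminus\{0\}$.
\end{lemma}

\begin{proof}
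Let $s=\sqrt{1-t^2}$, and consider the orthogonal matrix $O=\left(\begin{smallmatrix}t&s\\s&-t\end{smallmatrix}\right)$. Then $Q_t=\det(I-\diag(a,b)O)$. We use MacMahon's identity $\det(I-B)^{-1}=\sum_{\ell\ge0}\tr\Sym^\ell B$. It shows that $h_t(x)$ is the diagonal entry of the orthogonal matrix $\Sym^{x_1+x_2}O$ at the normalized monomial $X^{x_1}Y^{x_2}$. Hence $|h_t(x)|\le1$, with equality only if
\[
    (tX+sY)^{x_1}(sX-tY)^{x_2}=\pm X^{x_1}Y^{x_2}.
\]
Since $st\neq0$, this forces $x=0$.

For the decay, write $m_t(e^{i\theta})=e^{i\Phi(\theta)}$, where $\Phi'(\theta)=(1-t^2)/(1-2t\cos\theta+t^2)$. Expanding $1/Q_t$ in powers of $b$ gives
\[
    h_t(x)=\frac1{2\pi}\int_0^{2\pi}\frac{e^{i(x_2\Phi(\theta)-x_1\theta)}}{1-te^{i\theta}}\,d\theta\qquad(x_1,x_2\ge0).
\]
The function $\Phi''$ vanishes only where $\sin\theta=0$, and $\Phi'''$ does not vanish there. Splitting the circle into four arcs and applying Theorem~\ref{thm:vdc}, we obtain $h_t(x)=O((1+x_2)^{-1/3})$, uniformly in $x_1$ and locally uniformly in $t$. Finally, $Q_t(b,a)=Q_{-t}(a,b)$, so the same bound holds with $x_1$ in place of $x_2$.
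\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}
Let $P$ be a Laurent polynomial in $a$ and $b$. Call $E:\Z^2\to\R$ a \emph{good inverse} of $P$ if $E=O(\rho)$ and $E$ is the pointwise limit, as $\eta\downarrow0$, of functions $E_\eta\in\ell^1$ such that $|E_\eta|\le|E|$ and the products $E_\eta P$, viewed as functions on the torus, are uniformly bounded and tend to $1$ almost everywhere.

The series $W_t$ is a good inverse of $Q_t$. Indeed, $W_t(a,(1-\eta)b)$ is analytic in a neighborhood of the closed bidisc, so its coefficients are summable. Its product with $Q_t$ is
\[
    \frac{1-b\,m_t(a)}{1-(1-\eta)b\,m_t(a)},
\]
which is bounded by $2$ on the torus and tends to $1$ almost everywhere.

Let $\psi$ and $\xi$ be as in the proposition. For fixed $y$, we have $\rho(\cdot+y)=O(\rho)$. Hence \eqref{eq:decay} implies that $\rho*|\xi|$ is finite everywhere and has lower limit $0$ along every line of direction $(1,-1)$. If $E$ is a good inverse of $P_w$, then
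\[
    (b-a)(E_\eta*\xi)=E_\eta*P_w\psi.
\]
The right-hand side tends to $\psi$ in $\ell^2$, by Plancherel's theorem. The left-hand side converges pointwise, by dominated convergence. Thus $(b-a)(E*\xi)=\psi$.

If $E'$ is another good inverse, then $(E-E')*\xi$ is annihilated by $b-a$, so it is constant along each line of direction $(1,-1)$. It is also $O(\rho*|\xi|)$, so it vanishes. We conclude that
\begin{equation}\label{eq:twoinverses}
    E*\xi=E'*\xi\qquad\text{and}\qquad\psi=(b-a)(E*\xi).
\end{equation}
We now combine two good inverses supported in opposite quadrants.

\medskip
\noindent\emph{Case $0<|w|<1$.} We have $P_w=-Q_w(a,b)=ab\,Q_w(a^{-1},b^{-1})$. Thus $E=-W_w(a,b)$ and $E'=(ab)^{-1}W_w(a^{-1},b^{-1})$ are good inverses. Set
\[
    g_w=\tfrac12(b-a)(E+E')=\tfrac12(a-b)W_w(a,b)+\tfrac12(a^{-1}-b^{-1})W_w(a^{-1},b^{-1}).
\]
The two terms have disjoint supports that do not contain $0$. Each value of $g_w$ is half the difference of the values of $h_w$ at two distinct points. By Lemma~\ref{lm:propagator}, $|g_w(x)|<1$.

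\medskip
\noindent\emph{Case $|w|>1$.} Let $t=1/w$. We have $P_w=wa\,Q_t(a^{-1},b)=-wb\,Q_t(a,b^{-1})$. Thus $E=ta^{-1}W_t(a^{-1},b)$ and $E'=-tb^{-1}W_t(a,b^{-1})$ are good inverses. Set
\[
    g_w=bE-aE'=t\,a^{-1}b\,W_t(a^{-1},b)+t\,ab^{-1}W_t(a,b^{-1}).
\]
Again, the two terms have disjoint supports that do not contain $0$, and $|g_w(x)|\le|t|<1$.

\medskip
In both cases, \eqref{eq:twoinverses} gives $\psi=g_w*\xi$. Lemma~\ref{lm:propagator} gives $g_J=O(\rho)$. For each $x$, the function $w\mapsto g_w(x)$ is continuous on $J$, so $g_J(x)<1$. Since $g_J$ tends to $0$ at infinity, we obtain $\sup_xg_J(x)<1$. \qed

\section{Proof of Proposition~\ref{prop:surrogate}}\label{sec:surrogate}

Write $Z_n+U_n+I=T_n+\widetilde V_n$, where $\widetilde V_n$ has a link of weight $-1$ for each deleted edge and a link of weight $+1$ for each edge of $U_n$. These links are independent. Steps 2 and 3 of Subsection~\ref{subsec:network} apply with single links in place of triples. In the limiting tree of planes, each site receives $\poisson(C)$ links of each sign, each leading to a new plane. The proofs of Lemma~\ref{lm:sa}, of Theorem~\ref{thm:local} and of the sufficiency in Theorem~\ref{thm:esd} apply unchanged. They show that $\mu_{Z_n+U_n+I}$ converges to a measure $\widetilde\nu_C$.

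We compare the Stieltjes transforms of the two limits at $z=iy$ as $y\to\infty$. In either model, write $V$ for the link matrix, $d$ for the number of links at the root, and $G=(T-z)^{-1}$. All moments of $V$ are finite. The resolvent expansion and H\"older's inequality (Theorem~\ref{thm:trace}) give
\[
    \tau\big((T+V-z)^{-1}\big)=\sum_{j=0}^4(-1)^j\,\tau\big(G(VG)^j\big)+O(y^{-6}).
\]
The operator $G$ preserves each plane, and the planes form a tree. Hence the terms $j=1,3$ vanish, and the term $j=2$ equals $\E[d]\,\tau(G)\tau(G^2)$. Since $\E d=2C$ in both models, the terms with $j\le3$ agree.

Next, $-zG\to I$ in $L^s(\tau)$ for every finite $s$, so the term $j=4$ equals $-z^{-5}(\tau(V^4)+o(1))$. The links form a forest, and counting closed walks of length four gives $\tau(V^4)=\E[2d^2-d]$ by mass transport.

In $\cF_C$, the variable $d$ is distributed as $2\,\poisson(C/2)+\poisson(C)$ with independent summands, so it has variance $3C$. In the other model, $d$ is $\poisson(2C)$. The two values of $\tau(V^4)$ are therefore $8C^2+4C$ and $8C^2+2C$. Since $C>0$, we conclude that $\widetilde\nu_C\ne\nu_C$. \qed

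\appendix
\section{Useful results from the literature}\label{sec:tools}

\begin{thm}[{\cite[Theorem 2]{MO}}]\label{thm:MO}
If $p_nK_n\to\infty$ and $K_n/n\to0$, then the empirical spectral distribution of $A_n/\sqrt{K_np_n(2-p_n)}$ converges weakly in probability to the semicircle law on $[-2,2]$.
\end{thm}

\begin{thm}[Weyl's inequality for singular values]\label{thm:weyl}
For Hermitian matrices $X$ and $Y$ of the same size, and $x,y>0$,
\[
    \overline\mu_{X+Y}(x+y)\le\overline\mu_X(x)+\overline\mu_Y(y).
\]
\end{thm}

\begin{thm}[{\cite[Sections 2 and 5]{AL}, \cite{Nel}}]\label{thm:trace}
A local limit of uniformly rooted finite networks satisfies the mass transport principle. A property that holds almost surely at its root holds almost surely at all of its sites. The essentially bounded random operators that depend equivariantly on the unrooted network form a von Neumann algebra, on which $\tau(B)=\E\langle\delta_o,B\delta_o\rangle$ is a faithful normal trace. If $\Pi$ and $\Pi'$ are projections in this algebra and $\Pi'$ is injective on the range of $\Pi$, then $\tau(\Pi)\le\tau(\Pi')$. The closed, densely defined affiliated operators form an algebra, in which H\"older's inequality holds for the norms $\tau(|B|^s)^{1/s}$.
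\end{thm}

The comparison of projections follows from the polar decomposition of $\Pi'\Pi$.

\begin{thm}[{van der Corput; see \cite[Chapter VIII, Section 1.2]{Stein}}]\label{thm:vdc}
Let $j\ge2$. Let $\Phi$ and $\chi$ be smooth on a compact interval $I$, with $\Phi$ real and $|\Phi^{(j)}|\ge\lambda>0$. Then
\[
    \Big|\int_Ie^{i\Phi}\chi\Big|\le c_j\lambda^{-1/j}\Big(\sup_I|\chi|+\int_I|\chi'|\Big),
\]
where $c_j$ depends only on $j$.
\end{thm}

\end{document}
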